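# A Penalty Newton Method for Strongly Monotone Complementarity Problems: A Counterexample, and a Short Convergence Proof for a Corrected Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Li and Zeng (1998) asserts that their damped Newton method converges globally for continuously differentiable, strongly monotone complementarity problems. We show that it is false as stated: on an affine problem in two variables, the iterates can converge to a point that is not a solution. We give a short proof of the full assertion, under the original hypotheses, when the test $F_i(x)>0$ in the subproblem is replaced by $F_i(x)>\theta x_i$ with any fixed $\theta>0$. Under the same hypotheses, the proof shows that the uncorrected iterates always have a limit, and it identifies the only way in which that limit can fail to be the solution. Under Li and Zeng's additional assumptions (a Lipschitz Jacobian, local concavity and a line search constant below $1/2$), the corrected method converges quadratically.

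*Key words:* Nonlinear complementarity, damped Newton method, global convergence, jamming.

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem NCP(F) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1.1}$$

Newton's method for (1.1) is commonly globalized by a line search on a merit function. Marcotte and Dussault [6] used a gap function for this purpose, and Taji, Fukushima and Ibaraki [8] used the differentiable merit function of Fukushima [4]. In 1998, Li and Zeng [5] proposed a penalty function that needs no projection. They also reduced the size of the Newton subproblem by setting to zero each variable for which $F_i(x)>0$. Their main result [5, Theorem 3.4] reads as follows: if $F$ is continuously differentiable and strongly monotone with modulus $\mu$, and the penalty factor exceeds $1/(2\mu)$, then the iterates converge to the solution from every $x^0\ge0$.

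**That theorem cannot be proved as printed, because it is false.** Take

$$F(x)=(x_1+10x_2-11,\ -10x_1+x_2+10)^T,\qquad x^0=\prod_{j\ge2}(1-4^{-j})^{-1}\,(1,1)^T, \tag{1.2}$$

and let the line search halve the step. For every admissible penalty factor and line search constant, the iterates tend to $(1,1)^T$, whereas the solution is $(111/101,\,100/101)^T$. We are not aware of an earlier counterexample or correction.

We therefore study the method with the test $F_i(x)>\theta x_i$, so that $\theta=0$ gives the method of [5]. For every $\theta>0$ we obtain the entire conclusion of [5, Theorem 3.4], with the same merit function, line search and assumptions on $F$, and with any penalty factor $r\ge1/(2\mu)$. The same argument describes what remains true for $\theta=0$.

The proof rests on one estimate for a finite step, obtained by factoring the complementarity product along the Newton segment. This estimate replaces both the directional derivative calculation of [5] and the second case analysis made there at a limit point. We need neither limits of subproblems nor uniform nonsingularity of families of matrices. The only result quoted without proof is the unique solvability of positive definite linear complementarity problems, which is needed to define the method.

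Several ingredients are known. The comparison of $F_i(x)$ with $x_i$ comes from Newton methods for $\min\{x,F(x)\}=0$; see Pang [7]. The failure in (1.2) is a case of jamming, of which Wolfe [9] gave a classical example. The usual remedy is to treat nearly active indices as active, as in Bertsekas [1]. The closest use of this idea that we know is by Dussault, Frappier and Gilbert [3], who modify the Newton-min direction near kinks of a least-squares merit function. From [5] we keep the level set bound, the completion of a square that produces the threshold $1/(2\mu)$, and the standard use of the last rejected step.

Section 2 contains the basic estimate and the algorithm. Section 3 treats global convergence and then the local rate. Section 4, which does not depend on those results, gives the counterexample and locates the error in [5].

## 2. The Merit Function and the Algorithm

Write $v^+=\max\{v,0\}$ and $v^-=\max\{-v,0\}$ componentwise, so that $v^+=v+v^-$. Norms are Euclidean. For $r>0$, the merit function of [5] is $\phi_r(x)=\Phi(x,F(x))$, where

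$$\Phi(x,b)=x^Tb^++\frac r2\|b^-\|^2=x^Tb+x^Tb^-+\frac r2\|b^-\|^2. \tag{2.1}$$

On $R^n_+$ the function $\phi_r$ is nonnegative, and its zeros are the solutions of (1.1). We work under the hypothesis of [5].

**Assumption (A).** $F$ is continuously differentiable, and for some $\mu>0$,

$$(u-v)^T(F(u)-F(v))\ge\mu\|u-v\|^2,\qquad \forall u,v\in R^n .$$

It follows that $v^TF'(x)v\ge\mu\|v\|^2$ for all $x$ and $v$. Also, (1.1) has at most one solution, since two solutions $u,v$ satisfy $\mu\|u-v\|^2\le-u^TF(v)-v^TF(u)\le0$.

Fix $\theta\ge0$, and for $x\ge0$ put

$$I(x)=\{i\mid F_i(x)>\theta x_i\}.$$

The direction $p$ at $x$ is defined by the following conditions on $y=x+p$ and $w=F(x)+F'(x)p$:

$$\begin{cases}y_i=0, & i\in I(x),\\ y_i\ge0,\quad w_i\ge0,\quad y_iw_i=0, & i\notin I(x).\end{cases} \tag{2.2}$$

This is a linear complementarity problem of dimension $n-|I(x)|$, whose matrix is a principal submatrix of $F'(x)$. A linear complementarity problem with a positive definite matrix, symmetric or not, has exactly one solution [2, Theorem 3.1.6]. Hence $p$ is well defined. Note that $y^Tw=0$, and that $x+tp\ge0$ for $0\le t\le1$.

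**Proposition 2.1.** *Suppose that (A) holds, $r\ge1/(2\mu)$, $\theta\ge0$, and $B\subset R^n_+$ is bounded. For $x\in B$, let $p$ solve (2.2), and write $b=F(x)$ and $q=F'(x)p$.*

*(a) There is a constant $C$ such that $\|p\|\le C$ and $\phi_r(x)\le C\|p\|$ for all $x\in B$.*

*(b) As $t\downarrow0$, uniformly for $x\in B$,*

$$\phi_r(x+tp)-\phi_r(x)\le-\frac t2\,p^Tq+\sum_{i\in I(x)}x_i(b_i+tq_i)^-+o(t). \tag{2.3}$$

*Proof.* (a) From $y^Tw=0$ we get $\mu\|y\|^2\le y^TF'(x)y=y^T(F'(x)x-b)$. So $y$ and $p$ are bounded on $B$. The same equation gives $x^Tb=-x^Tq-p^Tw=O(\|p\|)$. If $b_i<0$, then $i\notin I(x)$ and $b_i+q_i\ge0$, so $\|b^-\|\le\|q\|=O(\|p\|)$. Now use the last expression in (2.1).

(b) Let $0<t\le1$. Because $(x+p)^T(b+q)=0$, we have the factorization

$$(x+tp)^T(b+tq)=(1-t)(x^Tb-t\,p^Tq). \tag{2.4}$$

Put $z_i=(b_i+tq_i)^-$ for $i\in I(x)$, and $z_i=0$ otherwise. For $i\notin I(x)$ we have $b_i+tq_i=(1-t)b_i+tw_i\ge(1-t)b_i$. Therefore

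$$(b+tq)^-\le(1-t)b^-+z. \tag{2.5}$$

On $I(x)$ we have $b_i>0$ and $p_i=-x_i\le0$. Thus $z^Tb^-=0$, $z^Tp\le0$ and $\|z\|\le t\|q\|$. Inserting (2.4) and (2.5) into (2.1) gives

$$\Phi(x+tp,b+tq)\le(1-t)\big(\phi_r(x)-tD\big)+x^Tz+\frac r2\|z\|^2,$$

where $D=p^Tq-p^Tb^-+\frac r2\|b^-\|^2$. Next,

$$p^Tb^-\le\frac\mu2\|p\|^2+\frac1{2\mu}\|b^-\|^2\le\frac12p^Tq+r\|b^-\|^2,$$

so $D\ge\frac12p^Tq-\frac r2\|b^-\|^2\ge\frac12p^Tq-\phi_r(x)$. Consequently

$$\Phi(x+tp,b+tq)\le(1-t^2)\phi_r(x)-\frac{t(1-t)}2\,p^Tq+x^Tz+\frac r2t^2\|q\|^2 .$$

Finally, $F(x+tp)=b+tq+o(t)$ uniformly on $B$, since $p$ is bounded and $F'$ is uniformly continuous on bounded sets. As $\Phi$ is Lipschitz on bounded sets, (2.3) follows. Q.E.D.

**Algorithm 1.** Choose $\rho,\sigma\in(0,1)$, $r>0$, $\theta\ge0$ and $x^0\ge0$. For $k=0,1,2,\dots$, perform the following steps.

*Step 1.* Compute the solution $p^k$ of (2.2) at $x^k$.

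*Step 2.* Let $\lambda_k$ be the first $t$ among $1,\rho,\rho^2,\dots$ for which

$$\phi_r(x^k+tp^k)-\phi_r(x^k)\le-\frac{\sigma t}2\,(p^k)^TF'(x^k)p^k. \tag{2.6}$$

*Step 3.* Put $x^{k+1}=x^k+\lambda_kp^k$.

For $\theta=0$ this is exactly Algorithm 1 of [5].

## 3. Global Convergence and the Local Rate

The following is the corrected form of [5, Theorem 3.4].

**Theorem 3.1.** *Suppose that (A) holds and $r\ge1/(2\mu)$. For all $\rho,\sigma\in(0,1)$, $\theta\ge0$ and $x^0\ge0$, Algorithm 1 is well defined and $\{x^k\}$ converges to a point $\bar x$.*

*(i) If $\theta>0$, then $\bar x$ is the unique solution of NCP(F).*

*(ii) If $\theta=0$, the same is true provided that no index $i$ satisfies*

$$F_i(\bar x)=0<\bar x_i\quad\text{and}\quad i\in I(x^k)\ \text{for infinitely many }k. \tag{3.1}$$

*Proof.* For a fixed $x\ge0$, the sum in (2.3) vanishes when $t$ is small. Since $\sigma<1$, Step 2 terminates if $p^k\ne0$. If $p^k=0$, it accepts $t=1$. The iterates are nonnegative, and $\phi_r(x^k)$ decreases to some $\ell\ge0$. For $x\ge0$,

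$$\phi_r(x)\ge x^TF(x)\ge\mu\|x\|^2-\|F(0)\|\,\|x\|.$$

Hence $B=\{x^k\}$ is bounded, and Proposition 2.1 applies to it.

If $\ell=0$, every accumulation point solves (1.1), so by uniqueness the whole sequence converges to the solution.

Suppose that $\ell>0$. By Proposition 2.1(a), there is a $\delta>0$ with $\|p^k\|\ge\delta$ for all $k$. Summing (2.6) gives

$$\frac{\sigma\mu\delta}2\sum_k\lambda_k\|p^k\|\le\phi_r(x^0).$$

Thus $x^k$ converges to some $\bar x$, and $\lambda_k\to0$. For large $k$ the step $t_k=\lambda_k/\rho$ was tried and rejected. Comparing the failure of (2.6) with (2.3), and writing $q^k=F'(x^k)p^k$, we obtain

$$\frac{(1-\sigma)\mu\delta^2}2\le\sum_{i\in I(x^k)}x_i^k\Big(\frac{F_i(x^k)}{t_k}+q_i^k\Big)^-+o(1).$$

So for some fixed $i$, the $i$-th term is present and bounded away from zero along a subsequence. Along it $F_i(x^k)>0$, so the term is at most $x_i^k|q_i^k|$. As $q^k$ is bounded, this forces $\bar x_i>0$. Since the term is nonzero, we also have $0<F_i(x^k)<t_k|q_i^k|\to0$, and so $F_i(\bar x)=0$.

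Thus $\ell>0$ implies (3.1), which proves (ii). Moreover, (3.1) gives $0=F_i(\bar x)\ge\theta\bar x_i$ with $\bar x_i>0$. This is impossible for $\theta>0$, which proves (i). Q.E.D.

This completes the global analysis. We next check that the corrected method has the local behaviour claimed in [5, Theorems 3.5 and 3.6].

**Theorem 3.2.** *Suppose that (A) holds, $r\ge1/(2\mu)$ and $\theta>0$. Let $x^*$ be the solution, and let $U$ be the intersection of $R^n_+$ with a ball centred at $x^*$. If $F'$ is Lipschitz on $U$ with constant $L$, then for all large $k$,*

$$\|x^k+p^k-x^*\|\le\frac L{2\mu}\|x^k-x^*\|^2. \tag{3.2}$$

*If moreover $\sigma<1/2$, and $F_i$ is concave on $U$ whenever $x_i^*>0$, then $\lambda_k=1$ for all large $k$, and the convergence is quadratic.*

*Proof.* Take $k$ large, drop the index $k$, and use the notation of Section 2. Put $h=x-x^*$ and $b^*=F(x^*)$. Since $x^k\to x^*$ and $\theta>0$, the set $I(x)$ contains every $i$ with $b_i^*>0$ and no $i$ with $x_i^*>0$. Hence $(x^*)^Tw\ge0$, and

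$$(y-x^*)^T(w-b^*)=-y^Tb^*-(x^*)^Tw\le0.$$

We have $w-b^*=F'(x)(y-x^*)+\xi$, where $\xi=b-b^*-F'(x)h$ satisfies $\|\xi\|\le\frac L2\|h\|^2$. Therefore $\mu\|y-x^*\|\le\|\xi\|$, which gives (3.2).

For the second assertion, consider the products $y_iF_i(y)^+$.

- If $b_i^*>0$, the product vanishes because $y_i=0$.
- If $x_i^*>0$, then $y_i>0$ by (3.2). Concavity gives $F_i(y)\le w_i=0$, and the product again vanishes.
- If $x_i^*=b_i^*=0$, the product is $O(\|y-x^*\|^2)$.

Since also $\|F(y)^-\|\le\|F(y)-b^*\|$, we get $\phi_r(y)=O(\|h\|^4)$.

To bound $\phi_r(x)$ from below, put $E=h^T(b-b^*)\ge\mu\|h\|^2$. As $h^Tb^*\ge0$ and $h\le x$,

$$E\le x^Tb^+-h^Tb^-\le x^Tb^++r\|b^-\|^2+\frac\mu2\|h\|^2\le2\phi_r(x)+\frac E2.$$

Thus $\phi_r(x)\ge E/4$. By (3.2), $p=-h+O(\|h\|^2)$, so the bound on $\xi$ gives $p^TF'(x)p=E+O(\|h\|^3)$. Altogether,

$$\phi_r(y)-\phi_r(x)+\frac\sigma2p^TF'(x)p\le-\Big(\frac14-\frac\sigma2\Big)\mu\|h\|^2+O(\|h\|^3)\le0$$

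for large $k$. So $t=1$ satisfies (2.6). Q.E.D.

**Remark 1.** The correction adds to the subproblem of [5] only the indices with $0<F_i(x)\le\theta x_i$. In the setting of Theorem 3.1(i), every variable with $F_i(x^*)>0$ is still eliminated from the subproblem for all large $k$.

## 4. A Counterexample

We now show that the proviso in Theorem 3.1(ii) cannot be dropped, whatever line search constants are used. Let $e=(1,1)^T$.

**Theorem 4.1.** *For every $\rho\in(0,1)$ there are an affine map $F:R^2\to R^2$ satisfying (A) with $\mu=1$, and a point $x^0>0$, with the following property. For all $\sigma\in(0,1)$ and $r\ge1/2$, the iterates of Algorithm 1 with $\theta=0$ converge to a point that does not solve NCP(F).*

*Proof.* Choose a positive integer power $\eta$ of $\rho$ with $\eta<1-\rho$. Set

$$d=\frac{1-\eta}\rho-1>0,\qquad K=2+\frac4d,\qquad F(x)=\begin{pmatrix}1&K\\-K&1\end{pmatrix}(x-e)+\begin{pmatrix}0\\1\end{pmatrix}.$$

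The symmetric part of the matrix is the identity, so (A) holds with $\mu=1$. The point $e$ is not a solution, because $e^TF(e)=1$.

On the diagonal we have

$$F(se)=\big((K+1)(s-1),\ 1-(K-1)(s-1)\big)^T,$$

and both components are positive for $1<s\le1+1/K$. The function $g(s)=\phi_r(se)$ satisfies

$$g(s)=2s^2-s,\qquad 1\le s\le1+1/K. \tag{4.1}$$

For $0\le v\le1$, since $\frac r2(K+1)^2\ge\frac14(K+1)^2\ge K$,

$$g(1-v)=(1-v)\big(1+(K-1)v\big)+\frac r2(K+1)^2v^2\ge1+(K-2)v. \tag{4.2}$$

Choose a positive integer $N$ with $\eta^N/(1-\eta)\le1/(K+1)$, and define

$$a_k=\eta^{N+k},\qquad s_k=\prod_{j\ge k}(1-a_j)^{-1}.$$

Each $a_k$ is a power of $\rho$. Also $s_{k+1}=(1-a_k)s_k$, and $s_k$ decreases strictly to $1$. From $1-\prod(1-a_j)\le\sum a_j$ we get

$$\frac{s_k-1}{s_k}\le\frac{a_k}{1-\eta}\le\frac1{K+1}, \tag{4.3}$$

and hence $1<s_k\le1+1/K$.

Start at $x^0=s_0e$. We prove by induction that $x^k=s_ke$. Assume this for $k$, and write $s=s_k=1+u$, so that $0<u\le1/K<1/2$. Both components of $F(x^k)$ are positive, so (2.2) with $\theta=0$ gives $p^k=-se$. The test (2.6) becomes

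$$g((1-t)s)-g(s)\le-\sigma ts^2. \tag{4.4}$$

The step $t=a_k$ passes this test, since by (4.1)

$$g(s_{k+1})-g(s)=-a_ks\,(2s+2s_{k+1}-1)\le-a_ks^2.$$

Every earlier trial step satisfies $a_k/\rho\le t\le1$. For such a step, (4.3) gives $ts\ge(1-\eta)u/\rho=(1+d)u$. Thus $(1-t)s=1-v$ with $v=ts-u\in[du,1]$. By (4.2) and (4.1),

$$g((1-t)s)\ge1+(K-2)du=1+4u>1+3u+2u^2=g(s),$$

so (4.4) fails. Therefore $\lambda_k=a_k$ and $x^{k+1}=s_{k+1}e$. This completes the induction, and $x^k\to e$. Q.E.D.

For $\rho=1/2$ we may take $\eta=1/4$, $K=10$ and $N=2$, which gives (1.2). Table 1 illustrates the first iterations with $r=1$, rounded to four decimals. The last column is the merit value at the last rejected step.

**Table 1.**

| $k$ | $s_k$ | $\phi_r(x^k)$ | $\lambda_k$ | $\phi_r(x^k+2\lambda_kp^k)$ |
|---|---|---|---|---|
| 0 | 1.0893 | 1.2837 | 1/16 | 1.4884 |
| 1 | 1.0212 | 1.0645 | 1/64 | 1.0917 |
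| 2 | 1.0052 | 1.0157 | 1/256 | 1.0213 |
| 3 | 1.0013 | 1.0039 | 1/1024 | 1.0052 |

**Remark 2.** Near its end, the proof of [5, Theorem 3.4] applies the descent inequality [5, (2.12)] to a limit $(\bar x,\bar p)$ of the pairs $(x^k,p^k)$. That inequality requires $\bar p$ to solve the subproblem at $\bar x$, and this need not be so. In our example $(\bar x,\bar p)=(e,-e)$. Since $F_1(e)=0$, the subproblem at $e$ requires $w_1\ge0$, but $\bar p$ gives $w_1=-(K+1)$. Indeed, the formula in (4.2) shows that the directional derivative of $\phi_r$ at $e$ along $-e$ is $K-2>0$.

**Remark 3.** The starting point in Theorem 4.1 is specially chosen. It refutes convergence to the solution from every starting point, but we make no claim about how often the uncorrected method fails in practice.

## References

[1] D.P. Bertsekas, Projected Newton methods for optimization problems with simple constraints, *SIAM Journal on Control and Optimization*, **20** (1982), 221–246.

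[2] R.W. Cottle, J.S. Pang, R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] J.P. Dussault, M. Frappier, J.Ch. Gilbert, Polyhedral Newton-min algorithms for complementarity problems, *Mathematical Programming* (2025), doi:10.1007/s10107-025-02219-y.

[4] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, **53** (1992), 99–110.

[5] D.H. Li, J.P. Zeng, A penalty technique for nonlinear complementarity problems, *Journal of Computational Mathematics*, **16** (1998), 40–50.

[6] P. Marcotte, J.P. Dussault, A note on a globally convergent Newton method for solving monotone variational inequalities, *Operations Research Letters*, **6** (1987), 35–42.

[7] J.S. Pang, Newton's method for B-differentiable equations, *Mathematics of Operations Research*, **15** (1990), 311–341.

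[8] K. Taji, M. Fukushima, T. Ibaraki, A globally convergent Newton method for solving strongly monotone variational inequalities, *Mathematical Programming*, **58** (1993), 369–383.

[9] P. Wolfe, On the convergence of gradient methods under constraint, *IBM Journal of Research and Development*, **16** (1972), 407–411.
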